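# A short proof of the primal-dual bounds for methods minimizing a model of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov established four primal-dual estimates for the composite Frank-Wolfe method and its trust-region variants of first and second order. We derive all of them, with the same constants and for arbitrary weights, from one comparison of model values. The comparison is linear in the model, and consecutive linear models differ by an affine function. This reduces the bound for the conditional gradient method to a single displayed relation.

For the second-order method, a chain of three inequalities gives both the accuracy certificate and the bound for the total variation of the quadratic model. The proofs use neither dual functions nor first-order optimality conditions for the trust-region subproblems.

**Keywords:** convex optimization, composite objective, accuracy certificates, conditional gradient method, trust-region method.

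## 1 Introduction

**Motivation.** In [10], Nesterov analyzed three methods for composite convex minimization over a bounded set: the Frank-Wolfe scheme [6], and two schemes minimizing a linear or a quadratic model over a contracted feasible set. His main result is that the objective value at the last iterate exceeds the minimum of an *average of linear models* by at most an explicit error. It is stated in four theorems, each proved by induction on an estimating sequence. The two trust-region theorems also bound the total variation of the model, by a second argument based on scaled restricted dual functions.

Other primal-dual analyses of the first-order scheme use dual bounds [7], mirror descent [1], approximate duality gaps [3], regret in the Fenchel game [13], or conjugate functions [8, 11]. The short proof of Peña [11] pairs each weight with the gradient at the *beginning* of the step. It therefore gives a bound of the form of Theorem 2 below, whereas Theorem 1 needs the gradient at the *end*.

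The closest work is that of Doikov and Nesterov [4, 5], who obtain faster rates for the second-order schemes. In [5, Lemma 1 and Theorem 3], the functional gap is bounded by comparing values at a contracted point. For accuracy certificates, however, [5, Theorem 2] returns to a stationarity condition and to the induction of [10]. A comparison of values is also the basis of the recent analysis of the functional gap by Richtárik and Tovmasyan [12], who call it the *contracted comparison*. The idea is implicit in the standard Frank-Wolfe analysis (e.g. [9]), and it is akin to the Cauchy-point argument for trust regions [2]. Thus the comparison itself is not ours. Our observation is that it suffices for all four theorems of [10] in their full form.

**Contents.** Theorems 1–4 are numbered as in [10]. In Section 2 we prove the comparison and obtain Theorem 1 by adding an affine function to it. The underlying elementary facts are those used in [10], where this proof is already short. The gain is that the composite term cancels at once, and the theorem no longer needs a calculation of its own. In Section 3 the same comparison gives Theorem 2 by the standard Frank-Wolfe argument. As a result, both theorems hold for both first-order methods. Section 4 recalls how to recover a dual solution, and Section 5 treats a strongly convex composite term.

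The largest saving is in Section 6, on the second-order method. The proof in [10] needs the variational inequality of the subproblem, an estimate for a mixed Hessian term, and a separate argument with dual functions for the total variation. We dispense with all three, and we know of no earlier proof of that theorem which does so. Our proofs rely on no cited result.

**Notation.** Let $\mathbb{E}$ be a finite-dimensional real space with an arbitrary norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm on $\mathbb{E}^*$. We fix weights $a_0\ge 0$ and $a_k>0$, $k\ge1$, and put

$$A_t=\sum_{k=0}^t a_k,\qquad \tau_t=\frac{a_{t+1}}{A_{t+1}}\in(0,1],\qquad t\ge0. \tag{1.1}$$

One-step estimates will be summed as follows.

**Lemma 1** *If $\xi_0\le\eta_0$ and $\xi_{k+1}\le(1-\tau_k)\xi_k+\tau_k\eta_{k+1}$ for all $k\ge0$, then $A_t\xi_t\le\sum_{k=0}^t a_k\eta_k$ for all $t\ge0$.*

**Proof:**
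Multiplying by $A_{k+1}$, we get $A_{k+1}\xi_{k+1}-A_k\xi_k\le a_{k+1}\eta_{k+1}$. Add these inequalities for $k<t$ to $A_0\xi_0\le a_0\eta_0$. □

## 2 Conditional gradient methods

Our problem is

$$\min_{x\in Q}\left\{\bar f(x)\stackrel{\rm def}{=}f(x)+\Psi(x)\right\}. \tag{2.1}$$

Here $\Psi$ is a closed convex function whose domain $Q$ has finite diameter $D$, and $f$ is convex and differentiable on $Q$. Let $x_*$ be a solution, and let $\Delta(x)=\bar f(x)-\bar f(x_*)$. For $\nu\in(0,1]$, let $G_\nu$ be a constant such that

$$\|\nabla f(x)-\nabla f(z)\|_*\le G_\nu\|x-z\|^\nu,\qquad x,z\in Q. \tag{2.2}$$

With a test point $x_k\in Q$ we associate the *linear model* and the *contracted set*

$$m_k(x)=f(x_k)+\langle\nabla f(x_k),x-x_k\rangle+\Psi(x),\qquad Q_k=(1-\tau_k)x_k+\tau_kQ.$$

The set $Q_k\subseteq Q$ contains $x_k$ and has diameter $\tau_kD$. The model is convex, and

$$m_k(x_k)=\bar f(x_k),\qquad m_k(x)\le\bar f(x),\quad x\in Q. \tag{2.3}$$

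Its *total variation* is $\delta(x_k)=\bar f(x_k)-\min_Q m_k$. In this notation, the two first-order methods of [10] are as follows.

> **Conditional Gradient Methods** (2.4)
>
> Start from any $x_0\in Q$. For $k\ge0$:
>
> **Type I.** Find $v_k\in\operatorname{Argmin}_Q m_k$ and put $x_{k+1}=(1-\tau_k)x_k+\tau_kv_k$.
>
> **Type II.** Find $x_{k+1}\in\operatorname{Argmin}_{Q_k}m_k$.

In both cases $x_{k+1}\in Q_k$.

In every proof below we fix a step $k$ and a point $x\in Q$, and we write

$$y=(1-\tau_k)x_k+\tau_kx\in Q_k,\qquad J(h)=h(x_{k+1})-(1-\tau_k)h(x_k)-\tau_kh(x),$$

where $h$ is any real function on $Q$. The functional $J$ is linear. If $h$ is affine with gradient $s$, then $J(h)=\langle s,x_{k+1}-y\rangle$.

**Lemma 2** *For both methods (2.4), we have $J(m_k)\le0$.*

**Proof:**
By convexity of $m_k$ and the definition of the step,

$$\begin{aligned}
\text{Type I:}\quad &J(m_k)\le\tau_k[m_k(v_k)-m_k(x)]\le0,\\
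\text{Type II:}\quad &J(m_k)\le m_k(x_{k+1})-m_k(y)\le0.
\end{aligned} \tag{2.5}$$

□

Put

$$B_{\nu,t}=a_0\delta(x_0)+\left(\sum_{k=1}^t\frac{a_k^{1+\nu}}{A_k^\nu}\right)G_\nu D^{1+\nu}.$$

(In [10], the value $\delta(x_0)$ is called $V_0$.)

**Theorem 1** *For either method (2.4), and for all $\nu\in(0,1]$, $t\ge0$ and $x\in Q$,*

$$A_t\bar f(x_t)\le\sum_{k=0}^t a_km_k(x)+B_{\nu,t}. \tag{2.6}$$

**Proof:**
The difference $m_{k+1}-m_k$ is affine. Hence

$$\begin{aligned}
\bar f(x_{k+1})-(1-\tau_k)\bar f(x_k)-\tau_km_{k+1}(x)
&\overset{(2.3)}{\le}J(m_{k+1})\\
&=J(m_k)+\langle\nabla f(x_{k+1})-\nabla f(x_k),x_{k+1}-y\rangle.
\end{aligned} \tag{2.7}$$

Since $J(m_k)\le0$ and $x_k,x_{k+1},y\in Q_k$, condition (2.2) bounds the last expression by $G_\nu(\tau_kD)^{1+\nu}$. Now apply Lemma 1 to $\xi_k=\bar f(x_k)$, with $\eta_0=m_0(x)+\delta(x_0)$ and $\eta_{k+1}=m_{k+1}(x)+\tau_k^\nu G_\nu D^{1+\nu}$. □

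Taking $x=x_*$ and using (2.3), we obtain the rate of convergence.

**Corollary 1** *If $A_t>0$, then $\Delta(x_t)\le B_{\nu,t}/A_t$.*

For instance, let $a_k=k$, so that $\tau_k=\frac2{k+2}$. Then $a_k^{1+\nu}/A_k^\nu\le2^\nu t^{1-\nu}$ for $1\le k\le t$, and

$$\Delta(x_t)\le\frac{2^{1+\nu}t^{1-\nu}}{t+1}\,G_\nu D^{1+\nu},\qquad t\ge1.$$

## 3 Trust-region bounds for the linear model

The second certificate of [10] uses the model from the beginning of each step. Define

$$\phi_t(x)=a_0\bar f(x)+\sum_{k=1}^t a_km_{k-1}(x),\qquad
C_{\nu,t}=a_0\Delta(x_0)+\left(\sum_{k=1}^t\frac{a_k^{1+\nu}}{A_k^\nu}\right)\frac{G_\nu D^{1+\nu}}{1+\nu}. \tag{3.1}$$

Integration of (2.2) along the segment $[x_k,z]$ gives the usual Taylor bound

$$\bar f(z)-m_k(z)\le\frac{G_\nu(\tau_kD)^{1+\nu}}{1+\nu},\qquad z\in Q_k. \tag{3.2}$$

**Theorem 2** *For either method (2.4), and for all $\nu\in(0,1]$, $t\ge0$ and $x\in Q$,*

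$$A_t\bar f(x_t)\le\phi_t(x)+C_{\nu,t}, \tag{3.3}$$

$$\bar f(x_t)-\bar f(x_{t+1})\ge\tau_t\delta(x_t)-\frac{G_\nu D^{1+\nu}}{1+\nu}\tau_t^{1+\nu}. \tag{3.4}$$

**Proof:**
Adding $J(m_k)\le0$ to (3.2) with $z=x_{k+1}$, we get

$$\bar f(x_{k+1})\le(1-\tau_k)\bar f(x_k)+\tau_k\left[m_k(x)+\frac{G_\nu D^{1+\nu}}{1+\nu}\tau_k^\nu\right].$$

Lemma 1 with $\eta_0=\bar f(x)+\Delta(x_0)$ turns this into (3.3). Minimizing the right-hand side in $x$ gives (3.4). □

Since $\phi_t\le A_t\bar f$, we have $\Delta(x_t)\le C_{\nu,t}/A_t$. Let $\nu=1$, $a_k=k$ and $t\ge1$. Then $C_{1,t}\le\frac{t^2}{t+1}G_1D^2$, and so $\Delta(x_t)\le\frac{2G_1D^2}{t+2}$.

For the total variation we follow [10] and sum (3.4) over the steps from $t$ to $T=2t+1$. We have $\sum_{k=t}^T\tau_k\ge2\ln2$ and $\tau_k^2\le\frac4{k+1}-\frac4{k+2}$. Therefore

$$\min_{k\le T}\delta(x_k)\le\frac{G_1D^2}{\ln2}\left[\frac1{t+2}+\frac1{t+1}-\frac1{2t+3}\right]\le\frac3{\ln2}\cdot\frac{G_1D^2}{T+1}.$$

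## 4 Recovering a dual solution

This step is taken from [10, Section 4], and we include it for completeness. Suppose that, in a neighborhood of $Q$,

$$f(x)=\max_{u\in U}\{\langle Kx,u\rangle-\varphi(u)\},$$

where $K$ is linear, $U$ and $\varphi$ are convex, and the maximum is attained at $u(x)$. The dual objective

$$d(u)=-\varphi(u)+\min_{x\in Q}\{\langle Kx,u\rangle+\Psi(x)\}$$

satisfies $d(u)\le\bar f(x_*)$ on $U$. An affine minorant touching $f$ at $x_k$ is its linearization, so

$$m_k(x)=\langle Kx,u(x_k)\rangle-\varphi(u(x_k))+\Psi(x).$$

For $A_t>0$, put $u_t=\frac1{A_t}\sum_{k=0}^ta_ku(x_k)$. Minimizing (2.6) in $x$ and using convexity of $\varphi$, we get

$$0\le\bar f(x_t)-d(u_t)\le B_{\nu,t}/A_t.$$

If $a_0=0$, then (3.3) gives in the same way the bound $C_{\nu,t}/A_t$ for $u_t=\frac1{A_t}\sum_{k=1}^ta_ku(x_{k-1})$.

## 5 Strongly convex composite term

Suppose now that, for some $\sigma_\Psi>0$ and all $x,z\in Q$, $\alpha\in[0,1]$,

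$$\Psi(\alpha x+(1-\alpha)z)\le\alpha\Psi(x)+(1-\alpha)\Psi(z)-\tfrac12\sigma_\Psi\alpha(1-\alpha)\|x-z\|^2. \tag{5.1}$$

The model $m_k$ satisfies the same inequality. Take there $z=v_k$, bound the left-hand side from below by $m_k(v_k)$, divide by $\alpha$, and let $\alpha\to0$. This gives

$$m_k(v_k)-m_k(x)\le-\tfrac12\sigma_\Psi\|v_k-x\|^2. \tag{5.2}$$

Put

$$\hat B_{\nu,t}=a_0\delta(x_0)+\left(\sum_{k=1}^t\frac{a_k^{1+2\nu}}{A_k^{2\nu}}\right)\frac{G_\nu^2D^{2\nu}}{2\sigma_\Psi}.$$

**Theorem 3** *Under condition (5.1), for the method of Type I, and for all $\nu\in(0,1]$, $t\ge0$ and $x\in Q$,*

$$A_t\bar f(x_t)\le\sum_{k=0}^ta_km_k(x)+\hat B_{\nu,t}.$$

**Proof:**
Let $\rho=\|v_k-x\|$, so that $\|x_{k+1}-y\|=\tau_k\rho$. By (2.5), (5.2) and (2.2), the last expression in (2.7) is at most

$$\tau_k\left[-\tfrac12\sigma_\Psi\rho^2+G_\nu(\tau_kD)^\nu\rho\right]\le\tau_k\,\frac{G_\nu^2(\tau_kD)^{2\nu}}{2\sigma_\Psi}.$$

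Apply Lemma 1 as in Theorem 1. □

For $a_k=k^2$ we have $a_k/A_k\le3/k$. Hence, for $t\ge1$,

$$\Delta(x_t)\le\frac{6\cdot9^\nu\,t^{2-2\nu}}{(t+1)(2t+1)}\cdot\frac{G_\nu^2D^{2\nu}}{2\sigma_\Psi}.$$

## 6 Trust-region method with quadratic model

We return to a general convex $\Psi$. Let $f$ be twice continuously differentiable, and suppose that for some $\nu\in[0,1]$

$$\|\nabla^2f(x)-\nabla^2f(z)\|\le H_\nu\|x-z\|^\nu,\qquad
\langle\nabla^2f(x)w,w\rangle\le L\|w\|^2 \tag{6.1}$$

for all $x,z\in Q$ and $w\in\mathbb E$. The Hessians are measured in the induced operator norm. Define

$$q_k(x)=\tfrac12\langle\nabla^2f(x_k)(x-x_k),x-x_k\rangle,\qquad
r_k=\frac{H_\nu(\tau_kD)^{2+\nu}}{(1+\nu)(2+\nu)}.$$

Then $0\le q_k\le\frac12LD^2$ on $Q$. Taylor's formula with integral remainder gives

$$|\bar f(z)-m_k(z)-q_k(z)|\le r_k,\qquad z\in Q_k. \tag{6.2}$$

> **Contracting Trust-Region Method** (6.3)
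>
> Start from any $x_0\in Q$. For $k\ge0$, find $x_{k+1}\in\operatorname{Argmin}_{Q_k}(m_k+q_k)$.

The total variation of the quadratic model is $\theta(x_k)=\bar f(x_k)-\min_Q(m_k+q_k)$. Let $\phi_t$ be given by (3.1), and put

$$\hat C_{\nu,t}=a_0\Delta(x_0)+\left(\sum_{k=1}^t\frac{a_k^{2+\nu}}{A_k^{1+\nu}}\right)\frac{H_\nu D^{2+\nu}}{(1+\nu)(2+\nu)}+\left(\sum_{k=1}^t\frac{a_k^2}{2A_k}\right)LD^2.$$

**Theorem 4** *For method (6.3), and for all $t\ge0$ and $x\in Q$,*

$$A_t\bar f(x_t)\le\phi_t(x)+\hat C_{\nu,t}, \tag{6.4}$$

$$\bar f(x_t)-\bar f(x_{t+1})\ge\tau_t\theta(x_t)-\frac{H_\nu D^{2+\nu}}{(1+\nu)(2+\nu)}\tau_t^{2+\nu}. \tag{6.5}$$

**Proof:**
Since $m_k$ is convex and $q_k(y)=\tau_k^2q_k(x)$, we have

$$\begin{aligned}
\bar f(x_{k+1})-r_k&\overset{(6.2)}{\le}(m_k+q_k)(x_{k+1})\overset{(6.3)}{\le}(m_k+q_k)(y)\\
&\le(1-\tau_k)\bar f(x_k)+\tau_k\,[m_k(x)+\tau_kq_k(x)].
\end{aligned} \tag{6.6}$$

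For (6.4), bound $q_k(x)$ by $\frac12LD^2$ and apply Lemma 1 with $\eta_0=\bar f(x)+\Delta(x_0)$ and $\eta_{k+1}=m_k(x)+\frac12\tau_kLD^2+r_k/\tau_k$. For (6.5), bound $\tau_kq_k(x)$ by $q_k(x)$ and minimize in $x$. □

Only values of the model appear in (6.6). Thus, if $x_{k+1}\in Q_k$ solves its subproblem with an error $\varepsilon_k$ in value, the same proof applies with $r_k+\varepsilon_k$ in place of $r_k$.

To obtain explicit rates, take $\nu=1$, $a_k=k^2$ and $t\ge1$. From $a_k/A_k\le3/k$ and (6.4), we get

$$\Delta(x_t)\le\frac{9H_1D^3}{(t+1)(2t+1)}+\frac{9LD^2}{2(2t+1)}.$$

Further, $\frac3{k+3}\le\tau_k\le\frac3{k+2}$. For $T=2t+2$, comparison with integrals gives $\sum_{k=t}^T\tau_k\ge3\ln2$ and $\sum_{k=t}^T\tau_k^3\le54/T^2$. Summing (6.5), we obtain

$$\min_{k\le T}\theta(x_k)\le\frac1{3\ln2}\left[\Delta(x_t)+\frac{9H_1D^3}{T^2}\right]\le\frac3{\ln2}\left[\frac{3H_1D^3}{T(T-1)}+\frac{LD^2}{2(T-1)}\right]. \tag{6.7}$$

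These two estimates imply (6.9) and (6.12) of [10].

Finally, the argument of [5] removes $L$ from both rates. Applying (6.2) at $y$ in the first line of (6.6), we get $\bar f(x_{k+1})\le\bar f(y)+2r_k$. For $x=x_*$, convexity of $\bar f$ and Lemma 1 then give $\Delta(x_t)\le\frac{18H_1D^3}{(t+1)(2t+1)}$, which is the order found in [4]. With this bound, the first inequality in (6.7) yields

$$\min_{k\le T}\theta(x_k)\le\frac{15}{\ln2}\cdot\frac{H_1D^3}{T(T-1)}.$$
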